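# No Divergence Is Robust for Every Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Simulation Based Inference (SBI) usually proceeds by choosing a divergence between the data and a distribution, and minimizing it over the model. Jacobs, Patel, Bhattacharya and Pati recently proposed a robust optimal transport divergence for data with a geometric perturbation of size $\rho$ and a Huber contamination of size $\epsilon$. We ask how well any divergence can do in this setting.

For every $\rho>0$, every sample size $n$ and every divergence, we construct two simulators on the unit ball, at Wasserstein distance at least $1$, such that moving each observation by at most $\rho$ makes the divergence select the wrong one with probability at least $0.23$. Dimension $O(\rho^{-4}\log^2(2n/\rho))$ suffices. A direct comparison of the same two simulators errs with exponentially small probability.

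We also find the best rates available to a divergence. Over large models in $\mathbb R^m$, geometric contamination costs $\rho\sqrt m$, up to a logarithm, instead of $\rho$. Over models with $M$ members, Huber contamination costs $\sqrt{\epsilon\log M}$ in Hellinger distance instead of $\sqrt\epsilon$.

## 1 Introduction

Suppose a practitioner can simulate from each member of a model $\{P_\theta:\theta\in\Theta\}$ and observes $Y_1,\dots,Y_n\overset{iid}{\sim}P$. In the Geometric+Huber (G+H) contamination model of Jacobs et al. (2026),
$$P=(1-\epsilon)Q+\epsilon F,\qquad W_2(Q,P_{\theta^*})\le\rho ,$$
where $F$ is arbitrary. Their motivating example of the geometric part is *all point* contamination, in which every observation moves by at most $\rho$. We allow the moves to be random, so this means $W_\infty(Q,P_{\theta^*})\le\rho$.

Their method, B-MRSW, bootstraps the minimizer of
$$\ell_\lambda(P_n,P_\theta)=\inf_{Q\ll P_n}\Big[\tfrac1\lambda \mathrm{KL}(Q,P_n)+W_2^2(Q,P_\theta)\Big],$$
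where $P_n$ is the empirical measure. They prove a robustness property of $\ell_\lambda$ at the population level, and they compare it numerically with Maximum Mean Discrepancy (MMD).

Behind such comparisons lies a more basic question. On clean data, the likelihood is a single criterion that works for every finite model, in every dimension. Is there a divergence that plays the same role under G+H contamination? The question is especially relevant to SBI, where too little is known about the simulator to tailor a loss to it by hand. We prove that the answer is no.

**Divergence selection.** To cover every choice at once, we use a very weak definition.

**Definition 1.1.** A *divergence* is an extended-real-valued function $D(Y_1,\dots,Y_n;Q)$ of the data and one candidate distribution $Q$. It may use independent randomness. It may also depend on $n$, $\epsilon$, $\rho$, the dimension and a bound on the model size. Its estimator $\hat\theta$ minimizes $D(Y_1,\dots,Y_n;P_\theta)$, with ties resolved by a total order on distributions that does not depend on the model.

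Apart from measurability, nothing is assumed about $D$. It may use exact knowledge of $Q$, or only simulations from it. The definition covers:

- $\ell_\lambda$, its stochastic gradient approximation, and each bootstrap replicate of either;
- Wasserstein distances, MMD, and trimmed or smoothed likelihoods;
- a draw from a generalized posterior $\propto e^{-D}$ under the uniform prior on a finite model, since such a draw minimizes $D$ minus independent Gumbel variables.

The one restriction is that the score of a candidate does not depend on the other candidates.

**Our contributions.**

1. In Section 2, we give two benchmarks. A classical pairwise construction has $W_1$ error $O(\epsilon+\rho+\sqrt{\log M/n})$ on models with $M$ members, using simulations alone. A smoothed likelihood of a subsample is a divergence with weaker guarantees.
2. In Section 3.1, we prove our main result. Arbitrarily small all point contamination defeats every divergence on a model with two members. Tuning over a finite grid and bootstrapping do not restore robustness.
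3. In Section 3.2, we show that over large models the best divergence amplifies geometric contamination by $\sqrt m$, up to a logarithm.
4. In Section 4, we show that under Huber contamination the best Hellinger rate for a divergence is $\sqrt{\epsilon\log M}$ when $n\ge1/\epsilon$. In the worst case, a contaminated sample of any size is therefore worth only about $1/\epsilon$ clean observations.

**Related work.** Divergences used in robust SBI and generalized Bayesian inference (Bissiri et al., 2016) include Wasserstein distances (Bernton et al., 2019), MMD (Dellaporta et al., 2022) and coarsened likelihoods (Miller and Dunson, 2019). Donoho and Liu (1988) showed that minimum distance functionals are robust in their own distance. Like the robustness lemma of Jacobs et al. (2026), that is a population statement, and our finite sample bounds do not contradict it. Roy et al. (2026) find the robustness–efficiency frontier within a particular class of divergences. Nietert et al. (2024) and Pittas and Pensia (2025) give algorithms for combined local and global corruption under structural assumptions on the clean distribution.

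Estimators built from pairwise tests are robust in arbitrary models (Yatracos, 1985; Birgé, 2006; Baraud and Birgé, 2018; Baraud, 2021). That literature also gives examples where particular criteria, such as the likelihood, fail. Closest to our formulation, Aiyer et al. (2026) define scores of one model on a test sample. They show that pairwise comparison ranks models in any bounded integral probability metric up to a factor of $3$, while the log-likelihood score admits no such guarantee for total variation. Our lower bounds apply to all scores. They do not follow from the difficulty of *estimating* a distance, because on clean data the likelihood selects well even when the distance cannot be estimated.

The proofs borrow several ideas:

- Cyclic preferences come from social choice (Arrow, 1951).
- Random relabelling is standard in distribution testing (Valiant, 2011).
- Lemma A.2 was suggested by the fact that symmetric Cauchy variables can have a nonzero constant sum (Chen and Shepp, 1983; Puccetti et al., 2019).
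- Lemma A.3 combines the rank bound for Sperner capacity (Calderbank et al., 1993) with the degree count of Croot et al. (2017), in the group ring form of Petrov (2016).
- Truncating a Hilbert metric with a positive definite kernel appears in Mendel and Naor (2004).

## 2 Benchmarks for robust inference

Unless stated otherwise, models have at most $M\ge2$ members, supported in the closed unit ball $\mathbb B^m$ of $\mathbb R^m$. We write $[k]=\{1,\dots,k\}$ and $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le\sqrt2H$. The letters $c,C$ denote positive absolute constants.

The first benchmark is Yatracos's construction with Lipschitz test functions. It is not new.

**Proposition 2.1 (Pairwise comparison).** Suppose simulations, independent of the data, give measures $\hat P_\theta$ on $\mathbb B^m$ with $W_1(\hat P_\theta,P_\theta)\le\eta$ for all $\theta$. There is an estimator $\tilde\theta$, using only these measures and the data, such that under G+H contamination, with probability at least $1-\beta$,
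$$W_1(P_{\tilde\theta},P_{\theta^*})\le 2\rho+4\epsilon+4\eta+\sqrt{8\log(2M^2/\beta)/n}.$$

The dimension affects only the number of simulations needed to make $\eta$ small. The test functions are built from pairs of candidates, so this estimator falls outside Definition 1.1. The second benchmark falls inside it.

**Theorem 2.2 (Likelihood of a subsample).**

(a) Let $\rho=0$ and let the sample space be countable. There is a divergence such that, for every model, with probability at least $0.9$,
$$H(P_{\hat\theta},P_{\theta^*})\le C\sqrt{(\epsilon+1/n)\log M}.$$

(b) Suppose $\Delta:=\rho\sqrt m+\sqrt{(\epsilon+1/n)\log M}\le1$. There is a divergence such that, for every model on $\mathbb B^m$ and every G+H contamination, with probability at least $0.9$,
$$W_1(P_{\hat\theta},P_{\theta^*})\le C\Delta\log(2/\Delta).$$

These divergences look wasteful. Both discard all but about $1/\epsilon$ observations, and the second adds noise to the ones it keeps. The next two sections show that no divergence avoids the resulting factors $\sqrt m$ and $\sqrt{\log M}$.

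## 3 Limits under geometric contamination

### 3.1 Every divergence fails on two simulators

**Theorem 3.1.** Let $\rho\in(0,1]$, let $n,K\ge1$, and suppose
$$m\ge C\rho^{-4}\log^2(2nK/\rho).$$

(a) For every divergence there are a model $\{P_{\theta^*},P_{\theta'}\}$ on $\mathbb B^m$ and a distribution $P$ such that
$$W_\infty(P,P_{\theta^*})\le\rho,\qquad W_1(P_{\theta'},P_{\theta^*})\ge1,\qquad \mathbb P(\hat\theta=\theta')\ge0.23 .$$

(b) For any $K$ divergences, with estimators $\hat\theta_1,\dots,\hat\theta_K$, there are a model on $\mathbb B^m$ with at most $(2K)^C$ members and a distribution $P$ with $W_\infty(P,P_{\theta^*})\le\rho$ such that
$$\mathbb P\big(W_1(P_{\hat\theta_j},P_{\theta^*})\ge1\text{ for all }j\le K\big)\ge0.95 .$$

There are no outliers here, and the error is half the diameter of the sample space. For $\rho,\eta\le0.1$, Proposition 2.1 identifies $\theta^*$ in part (a) except with probability $8e^{-n/50}$.

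By Theorem 2.2, a small Huber contamination cannot defeat every divergence on a two-member model, whatever the dimension. The geometric part of the G+H model is thus the more damaging one.

The proof uses only the fact that, given the data, a divergence ranks all distributions, and a ranking has no cycles. We build four simulators in a cycle, together with a single dataset. To someone who sees any two consecutive simulators, the dataset looks like a slightly perturbed sample from the first. The ranking must get one of the four pairs wrong.

**Tuning and the bootstrap.** Each pair consisting of a grid value of $\lambda$ and a bootstrap replicate defines one divergence. Apply part (b) to all of them, labelling the true member by $0$ and the others by numbers in $[1,2]$. With probability at least $0.95$, every minimizer lies in $[1,2]$. The bootstrap median and percentile interval then miss $\theta^*$, whichever grid value is selected. This applies to B-MRSW with exact minimization, and equally to bootstrapped MMD with a grid of bandwidths.

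**Smooth densities.** Adding the same small, compactly supported smooth noise to the data and to each candidate turns a divergence into another divergence. The theorem therefore also holds for models with $C^\infty$ densities, after an arbitrarily small change in the radius and the separation.

**Continuous parameters.** For a deterministic divergence $D$ on $\mathbb R^{m+1}$, apply part (a) to
$$D'(y;Q)=\inf_{a\in[0,1]}D\big((y_i,0)_{i\le n};\,Q\otimes\delta_a\big).$$
Call the resulting true and false members $G_0$ and $G_1$. On $[0,1]$, $[1,2]$ and $[2,3]$ respectively, define
$$P_\theta=G_0\otimes\delta_\theta,\qquad P_\theta=\big((2-\theta)G_0+(\theta-1)G_1\big)\otimes\delta_1,\qquad P_\theta=G_1\otimes\delta_{3-\theta}.$$
This model is Lipschitz in $W_1$, with $\theta^*=0$. With probability at least $0.23$, the infimum of $D$ over $[0,3]$ equals its infimum over $[1,3]$. On that interval $W_1(P_\theta,P_0)\ge1$.

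### 3.2 Optimal dependence on the dimension

**Theorem 3.2.** Let $m\ge C$, $n\le e^{cm}$ and $\rho>0$. For every divergence there are a model on $\mathbb B^m$ with $\log M\le Cm^2$ and a distribution $P$ with $W_2(P,P_{\theta^*})\le\rho$ such that, with probability at least $0.95$,
$$W_1(P_{\hat\theta},P_{\theta^*})\ge c\min\{1,\rho\sqrt m\}.$$

Consider models of this size, with $\epsilon=0$, $\rho\sqrt m\le c$ and $m^2/\rho^2\le n\le e^{cm}$. By Theorems 2.2 and 3.2, the best divergence has worst-case error $\rho\sqrt m$, up to a logarithm. Pairwise comparison has error $O(\rho)$.

## 4 Limits under Huber contamination

**Theorem 4.1.** For every $M\ge2$ and $\epsilon\in(0,1)$ there is $k_0$ with the following property. Let $n\ge1$, and let the sample space have at least $k_0n^2$ points. For every divergence there are a model with at most $M$ members and a distribution $P=(1-\epsilon)P_{\theta^*}+\epsilon F$ such that, with probability at least $0.24$,
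$$H(P_{\hat\theta},P_{\theta^*})\ge c\min\big\{1,\sqrt{\epsilon\log M}\big\}.$$
The same statement holds with the conclusion $\mathrm{TV}(P_{\hat\theta},P_{\theta^*})\ge c\min\{1,\sqrt\epsilon+\epsilon\log M\}$.

For $n\ge1/\epsilon$, the Hellinger bound matches Theorem 2.2(a) up to constants. Estimators based on pairwise tests achieve $C\sqrt{\epsilon+\log M/n}$ (Birgé, 2006; Baraud and Birgé, 2018).

The ball $\mathbb B^m$ contains $e^{cm}$ points at pairwise distance at least $1$, and on such a set $W_1\ge\mathrm{TV}$. So for $n\ge C\log M$, the largest Huber fraction at which some divergence keeps the $W_1$ error below a small constant in all dimensions is of order $1/\log M$.

## 5 Conclusions

No choice of divergence gives dimension-free robustness to G+H contamination for all simulators. A method with such a guarantee must use the other members of the model when it assesses a candidate. Proposition 2.1 shows that simulations are enough for this, although their number may be exponential in the dimension.

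Our bounds concern worst-case models, and a given divergence may work well for a given simulator. The constant $k_0$ in Theorem 4.1 grows very quickly with $M$. Two quantitative gaps remain. For two-member models, the largest tolerable $\rho$ lies between orders $m^{-1/2}$ and $m^{-1/4}\sqrt{\log(2nm)}$. In total variation, the Huber rate lies between $\sqrt\epsilon+\epsilon\log M$ and $\sqrt{\epsilon\log M}$.

## A Proofs of results from the main text

### A.1 Helper lemmas

A *design* consists of:

- finite sets $\mathcal X$ and $V$, and distributions $(Q_u)_{u\in V}$ and $\pi$ on $\mathcal X$;
- a random pair $(v,S)$ with $v\in S\subseteq V$ and $Q_u\ne Q_v$ for all $u\in S\setminus\{v\}$.

The set $S$ will index the model and $v$ the truth. The *value* $\omega$ of the design is the maximum, over total orders on $V$, of the probability that $v$ comes first in $S$.

The *cells* of $S$ are the level sets of $x\mapsto(Q_u(x))_{u\in S}$. Let $\pi_S$ give each cell the same mass as $\pi$ does, spread uniformly over the cell. Since $Q_v$ is also uniform within each cell, we have the following criterion.

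> **(∗)** Suppose the support of $Q_v$ is partitioned into sets $E$, each contained in a cell, with $\pi(E)\ge(1-\epsilon)Q_v(E)$. Then $\pi_S=(1-\epsilon)Q_v+\epsilon F$ for some distribution $F$.

For sample size $n$, put $\bar{\mathcal X}=\mathcal X\times[50n^2]$. For a distribution $Q$ on $\mathcal X$ and a permutation $\sigma$ of $\bar{\mathcal X}$, let $Q^\sigma$ be the image of $Q\otimes\mathrm{Uniform}$ under $\sigma$. The map $Q\mapsto Q^\sigma$ preserves mixtures, $\mathrm{TV}$ and $H$.

**Lemma A.1 (Relabelling).** Fix a design and $K$ divergences on $\bar{\mathcal X}$. There are a realization $(v,S)$ and a permutation $\sigma$ with the following property. For the model $\{Q_u^\sigma:u\in S\}$ and $n$ iid observations from $\pi_S^\sigma$, the probability that at least one of the divergences selects $Q_v^\sigma$ is at most $K\omega+0.01$.

*Proof.* Draw independently a uniform permutation $\sigma$, points $X_i\sim\pi$, uniform labels $U_i\in[50n^2]$, the randomness of the divergences, and $(v,S)$. Put $Y_i=\sigma(X_i,U_i)$. On these data, each divergence ranks $(Q_u^\sigma)_{u\in V}$ independently of $(v,S)$. Hence some divergence selects $Q_v^\sigma$ from $\{Q_u^\sigma:u\in S\}$ with probability at most $K\omega$.

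Now draw $X_i'$ uniformly from the cell of $X_i$. Given $(v,S)$, the $X_i'$ are iid from $\pi_S$. If the $U_i$ are distinct, let $\tau$ be the product of the disjoint swaps $(X_i,U_i)\leftrightarrow(X_i',U_i)$. Otherwise let $\tau$ be the identity. Then $\sigma'=\sigma\circ\tau$ is uniform, and it is independent of $(v,S,X',U)$ and of the randomness of the divergences.

Because $\tau$ preserves cells, $Q_u^{\sigma'}=Q_u^\sigma$ for all $u\in S$. With probability at least $0.99$ the $U_i$ are distinct, and then $Y_i=\sigma'(X_i',U_i)$ for all $i$. So the asserted bound holds on average over $(v,S,\sigma')$, and therefore for some realization. ∎

**Lemma A.2 (A four-cycle).** Let $N\ge3$ be a power of $3$. There are distributions $(R_t)_{t\in\mathbb Z_4}$ and $\pi_0$ on a set $\mathcal X_0$ of at most $3N^2$ points such that, for every $t$:

1. $\mathrm{TV}(R_t,R_{t+1})\ge1/(5N)$;
2. $\pi_0(E)\ge(1-2/N^2)R_t(E)$ for every level set $E$ of $x\mapsto(R_t(x),R_{t+1}(x))$.

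*Proof.* Call $[a,b]\subseteq[N,2N]$ *triadic* if its length $s=b-a$ lies in $\{1,3,9,\dots,N\}$ and divides $a$. There are $N/s$ such intervals of length $s$.

*The points.* Each point of $\mathcal X_0$ carries a vector $(x_t)_{t\in\mathbb Z_4}$. For every triadic interval $[a,b]$ of length $s$, include:

- a family of $\mu_s$ points carrying $(a,b,a,b)$ and a family of $\mu_s$ points carrying $(b,a,b,a)$, where $\mu_1=N-1$ and $\mu_s=1$ for $s>1$;
- if $s>1$, four *descending* points carrying the cyclic shifts of $(b,\,b-s/3,\,b-2s/3,\,a)$, and four *ascending* points carrying the cyclic shifts of the reversed vector.

Fix $t$. The pair $(x_t,x_{t+1})$ always consists of the endpoints of a triadic interval. Consider an interval of length $s$ and one order of its endpoints. This pair occurs at $\mu_s$ family points, at one ascending or descending point of the interval itself if $s>1$, and at one such point of its parent if $s<N$. So it occurs $\nu_s$ times, where
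$$\nu_1=N,\qquad \nu_s=3\ \ (1<s<N),\qquad \nu_N=2 .$$

Let $\Sigma=\sum_s\nu_s/s$, which lies in $[N,3N/2]$. Then $|\mathcal X_0|=2N\Sigma\le3N^2$. The average of $a+b$ over intervals of a given length is $3N$, so
$$Z:=\sum_{x}x_t=3N^2\Sigma\in[3N^3,\,4.5N^3].$$
Set $R_t(x)=x_t/Z$. The unit intervals alone give $\mathrm{TV}(R_t,R_{t+1})\ge N^2/Z\ge1/(5N)$.

*The weights.* Put $w_s=\sum_{s'<s}s'\nu_{s'}$. Thus $w_1=0$, $w_{3s}=w_s+s\nu_s$ and $w_N\le5N/2$. For an interval of length $s$, assign:

- weight $w_s$ to each descending point;
- weight $0$ to each ascending point;
- total weight $a\nu_s-w_s$ to each of the two families if $s<N$, and total weight $4N$ if $s=N$.

All weights are nonnegative, since $a\nu_s\ge3N$ when $1<s<N$.

Let $s<N$. The level set $\{(x_t,x_{t+1})=(a,b)\}$ has weight $(a\nu_s-w_s)+w_s=a\nu_s$. The level set of $(b,a)$ has weight $(a\nu_s-w_s)+w_{3s}=b\nu_s$. In both cases the weight equals $ZR_t(E)$.

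For $s=N$, the level set of $(2N,N)$ has weight $4N=ZR_t(E)$. The level set of $(N,2N)$ has weight $4N+w_N$, which exceeds $ZR_t(E)=2N$ by at most $4.5N$.

The total weight is therefore at most $Z(1+1.5/N^2)$. Normalizing the weights gives $\pi_0$. ∎

For $B\ge1$, let $\mathcal Z_B$ be the set of $z\in\{0,1\}^B$ with $|z|:=\sum_bz_b\ge B/2$.

**Lemma A.3 (Orders on a discrete torus).** Let $q\ge2$ be a power of $2$. For every total order on $\mathbb Z_q^B$, the set $A$ of points $v$ that precede $v+z$ for all $z\in\mathcal Z_B$ satisfies
$$|A|\le2e^{-B/(8q^2)}q^B .$$

*Proof.* Work in the group algebra $\mathbb F_2[\mathbb Z_q^B]$ with generators $x_1,\dots,x_B$, and put $y_b=x_b+1$. Then $y_b^q=0$, and the monomials $y^\alpha$ with $0\le\alpha_b<q$ form a basis. Expanding $1=\prod_b(x_b+y_b)$ gives
$$f:=\sum_{z\in\{0,1\}^B\setminus\mathcal Z_B}x^zy^{\mathbf 1-z}\;=\;1+\sum_{z\in\mathcal Z_B}x^zy^{\mathbf 1-z}.$$

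By the second expression, $f-1$ is a combination of monomials $x^{z}$ with $z\in\mathcal Z_B$. Write multiplication by $f$ as a matrix in the group basis. Its $A\times A$ submatrix is triangular in the given order, with unit diagonal. So its rank is at least $|A|$.

By the first expression, multiplication by $f$ raises the $y$-degree by more than $B/2$. Let $\mu=B(q-1)/2$. Monomials of degree at least $\mu-B/4$ are mapped into the span of monomials of degree above $\mu+B/4$. The rank is therefore at most the number of $\alpha$ with $\big|\sum_b\alpha_b-\mu\big|>B/4$. Hoeffding's inequality bounds this number by $2e^{-B/(8q^2)}q^B$. ∎

**Lemma A.4 (One exceptional coordinate).** For every integer $L\ge40$ there are a finite set $\mathcal D$, functions $h_1,\dots,h_L:\mathcal D\to\{0,1,2,\dots\}$, and a random triple $(d,i,W)$ with $d\in\mathcal D$, $i\in[L]$ and $W\subseteq\mathcal D$, such that:

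1. $|W|\le C^L$;
2. each $d'\in W$ satisfies $h_b(d')\ge h_b(d)$ for all $b\ne i$, strictly for at least $L/40$ such $b$;
3. for every total order on $\mathcal D$, $d$ precedes all of $W$ with probability at most $0.07$.

*Proof.* Put
$$\ell=\lceil L/20\rceil,\qquad \gamma=2^{-L}/200,\qquad J=\lceil\ell\log(1/\gamma)\rceil .$$

*Construction.* Arrange each $\ell$-element set $I\subseteq[L]$ in a cycle, and write $a^+$ for the successor of $a\in I$. An element $d\in\mathcal D$ consists of one word $d^I\in I^J$ for each such $I$.

For $b\in I$, order the letters of $I$ along the cycle, starting at $b^+$ and ending at $b$. Let $\mathrm{rk}_b(d^I)$ be the lexicographic rank of $d^I$ for this order, and set
$$h_b(d)=\sum_{I\ni b}\mathrm{rk}_b(d^I).$$

Let $T(d,I,j)$ be the set of elements obtained from $d$ by replacing the letter $d^I_j$ with its successor and the later letters of $d^I$ with arbitrary ones. Such a change leaves $h_b$ fixed for $b\notin I$. It strictly increases $h_b$ for every $b\in I\setminus\{d^I_j\}$.

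Choose $d$ and $i$ independently and uniformly. For each pair $(I,j)$ with $d^I_j=i$, put $5/\gamma$ independent uniform draws from $T(d,I,j)$ into $W$. Property 1 holds because $|W|\le2^LJ\cdot5/\gamma$. Property 2 holds because $\ell-1\ge L/40$.

*Few elements are safe.* Fix a total order. Call $d$ *$I$-safe* if, for every $j\le J$, at most a fraction $\gamma$ of $T(d,I,j)$ precedes $d$. We claim that this has probability at most $2\gamma$.

Freeze all words other than $d^I$, and let $A\subseteq I^J$ be the set of safe words. Call a nonempty prefix *rich* if more than a fraction $\gamma$ of its extensions belong to $A$.

Suppose the prefixes $wa$ and $wa^+$ are both rich. The last extension of $wa$ in $A$ is safe, so it precedes some extension of $wa^+$ in $A$, and hence it precedes the last one. This cannot hold all the way around the cycle. So, for every $w$, at least one of the $\ell$ prefixes $wa$ is not rich.

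It follows that the words whose $J$ prefixes are all rich have density at most $(1-1/\ell)^J\le\gamma$. The remaining words of $A$ also have density at most $\gamma$, as we see by grouping them according to their shortest non-rich prefix. This proves the claim.

*Property 3.* Except with probability $2^L\cdot2\gamma=0.01$, $d$ is not $I$-safe for any $I$. For such a $d$, let $G$ be the set of letters $d^I_j$ over all pairs $(I,j)$ for which more than a fraction $\gamma$ of $T(d,I,j)$ precedes $d$.

The set $G$ meets every $\ell$-element subset of $[L]$, so $\mathbb P(i\notin G\mid d)\le(\ell-1)/L\le0.05$. If $i\in G$, some member of $W$ precedes $d$, except with probability $(1-\gamma)^{5/\gamma}\le0.01$. The three exceptional probabilities sum to $0.07$. ∎

### A.2 Proofs of results from section 2

**Proof of Proposition 2.1.** For each pair $\theta,\theta'$, Kantorovich–Rubinstein duality gives a $1$-Lipschitz function $f$ on $\mathbb R^m$ with
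$$\int f\,d(\hat P_\theta-\hat P_{\theta'})=W_1(\hat P_\theta,\hat P_{\theta'}).$$
Normalize $f(0)=0$ and clip $f$ to $[-1,1]$, which does not change it on $\mathbb B^m$. Let $d(\mu,\nu)$ be the maximum of $|\int f\,d(\mu-\nu)|$ over these at most $M^2$ functions. Let $\tilde\theta$ minimize $d(P_n,\hat P_\theta)$. Then
$$W_1(P_{\tilde\theta},P_{\theta^*})\le2\eta+d(\hat P_{\tilde\theta},\hat P_{\theta^*})\le2\eta+2d(P_n,\hat P_{\theta^*})\le2\eta+2\big(d(P_n,P)+2\epsilon+\rho+\eta\big).$$
By Hoeffding's inequality, $d(P_n,P)\le\sqrt{2\log(2M^2/\beta)/n}$ with probability at least $1-\beta$. ∎

**Proof of Theorem 2.2.** Both bounds are trivial for $\epsilon>1/20$. Otherwise let $n_0=\min\{n,\lfloor1/(20\epsilon)\rfloor\}$, with $n_0=n$ when $\epsilon=0$. Then $1/n_0\le40\epsilon+1/n$. The first $n_0$ observations can be coupled with an iid sample from $Q$ so that they agree except with probability $1/20$.

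For $n_0$ clean observations, Markov's inequality for the square root of the likelihood ratio gives
$$\mathbb P\big(\text{some }\theta\text{ with }H^2(P_\theta,P_{\theta^*})>t\text{ has likelihood at least that of }\theta^*\big)\le Me^{-n_0t}.\tag{1}$$

(a) Let $D$ be the negative log-likelihood of the first $n_0$ observations, and take $t=\log(20M)/n_0$ in (1).

(b) Put $J=\lceil\log_2(1/\Delta)\rceil$. For $0\le j\le J$, set
$$r_j=2^{-j},\qquad p_j=\frac{r_j^2}{\sum_{k\le J}r_k^2}\in\Big[\tfrac34r_j^2,\;r_j^2\Big].$$
Let $\varphi_r$ be the centered Gaussian law with covariance $r^2I_m/m$. Let $\Gamma$ be the Markov kernel that draws $j$ with probability $p_j$ and sends $x$ to $(j,x+\xi)$, where $\xi\sim\varphi_{r_j}$. Pass the first $n_0$ observations through $\Gamma$. The divergence of a candidate $G$ is the negative log-likelihood of the outputs under $G\Gamma$.

By joint convexity of KL, applied to an optimal coupling of $Q$ and $P_{\theta^*}$,
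$$\mathrm{KL}(Q\Gamma,P_{\theta^*}\Gamma)\le\sum_jp_j\frac{m\rho^2}{2r_j^2}\le\frac{(J+1)m\rho^2}{2}.$$
Apply (1) to the model $\{P_\theta\Gamma\}$ with
$$t=\frac{\log M+20\log2}{n_0}+10(J+1)m\rho^2 .$$
The entropy inequality $\mu(E)\le(\mathrm{KL}(\mu,\nu)+\log2)/\log(1/\nu(E))$ shows that the event in (1) has probability at most $1/20$ under $(Q\Gamma)^{\otimes n_0}$. Hence, with probability at least $0.9$,
$$H^2(P_{\hat\theta}\Gamma,P_{\theta^*}\Gamma)\le C(J+1)\Delta^2.\tag{2}$$

It remains to convert (2) into a bound on $W_1$. Let $f$ be $1$-Lipschitz with $|f|\le1$, and put $f_j=f*\varphi_{r_j}$. Then $|f-f_J|\le r_J$. Also,
$$f_{j-1}-f_j=(f*\varphi_{\sqrt3r_j}-f)*\varphi_{r_j},\qquad |f*\varphi_{\sqrt3r_j}-f|\le\sqrt3\,r_j .$$
Telescoping and then applying Cauchy–Schwarz gives, for $G,G'$ on $\mathbb B^m$,
$$W_1(G,G')\le2r_J+4\sum_{j=0}^Jr_j\,\mathrm{TV}(G*\varphi_{r_j},G'*\varphi_{r_j})\le2\Delta+C\sqrt{J+1}\,H(G\Gamma,G'\Gamma).$$
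Combining this with (2) completes the proof. ∎

### A.3 Proofs of results from section 3

**Proof of Theorem 3.1.** We first build a Huber problem in which the separation is much larger than the contamination. We then combine many draws into one observation, so that rare outliers become a small displacement of every observation.

*Step 1: the design.* Let $N$ be the least power of $3$ with $N\ge720/\rho^2$. Take $B=1$ in part (a) and $B=\lceil128\log(100K)\rceil$ in part (b). With the objects of Lemma A.2, set
$$V=\mathbb Z_4^B,\qquad \mathcal X=[B]\times\mathcal X_0,\qquad Q_u(b,x)=\frac{R_{u_b}(x)}{B},\qquad \pi(b,x)=\frac{\pi_0(x)}{B}.$$
Let $v$ be uniform on $V$, and let $S=\{v\}\cup(v+\mathcal Z_B)$.

In part (a), $|S|=2$ and $\omega\le3/4$, because an order has no cycle. In part (b), $|S|\le2^B\le(2K)^C$, and Lemma A.3 gives $K\omega\le0.02$.

If $E$ is a level set of $(R_{v_b},R_{v_b+1})$, then $\{b\}\times E$ lies in one cell. By Lemma A.2 and (∗),
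$$\pi_S=(1-\epsilon_0)Q_v+\epsilon_0F,\qquad \mathrm{TV}(Q_v,Q_u)\ge\delta\quad(u\in S\setminus\{v\}),\tag{3}$$
where $\epsilon_0=2/N^2$ and $\delta=1/(10N)$.

*Step 2: embedding batches in the ball.* Put
$$g=\lceil2400+\log(100n)\rceil,\qquad s=gN^2,\qquad \kappa=s\delta/6=gN/60 .$$
Form $\bar{\mathcal X}$ for sample size $ns$, and let $d_{\rm Ham}$ be the Hamming distance on $\bar{\mathcal X}^s$. The kernel $e^{-d_{\rm Ham}/\kappa}$ is a product of positive semidefinite kernels, one for each coordinate. So there are unit vectors $\Phi(x)$ with
$$\|\Phi(x)-\Phi(y)\|^2=2\big(1-e^{-d_{\rm Ham}(x,y)/\kappa}\big).$$

By the lemma of Johnson and Lindenstrauss (1984), any $k$ points of a Euclidean space can be mapped linearly into $\mathbb R^m$, for $m\ge C\log k$, with every distance multiplied by a factor in $[0.9,1]$. Apply it to the vectors $\Phi(x)$ and the origin. Our assumption on $m$ permits this, because
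$$s\log|\bar{\mathcal X}|\le s\log\big(150BN^2n^2s^2\big)\le C\rho^{-4}\log^2(2nK/\rho).$$
We obtain an injective map $\Psi:\bar{\mathcal X}^s\to\mathbb B^m$ such that
$$d_{\rm Ham}(x,y)\le6g\ \Longrightarrow\ \|\Psi(x)-\Psi(y)\|^2\le12g/\kappa=720/N\le\rho^2,\tag{4}$$
$$d_{\rm Ham}(x,y)\ge s\delta/2\ \Longrightarrow\ \|\Psi(x)-\Psi(y)\|\ge0.9\sqrt{2(1-e^{-3})}\ge1.2 .\tag{5}$$

*Step 3: choosing the model.* Each given divergence induces a divergence for $ns$ observations in $\bar{\mathcal X}$. It splits them into $n$ batches of size $s$, applies $\Psi$ to each batch, and scores a candidate $Q$ as the original divergence scores $\Psi_\#Q^{\otimes s}$.

Apply Lemma A.1 to the induced divergences, obtaining $(v,S)$ and $\sigma$. Define
$$P_u=\Psi_\#(Q_u^\sigma)^{\otimes s}\quad(u\in S),\qquad \theta^*=v,\qquad P'=\Psi_\#(\pi_S^\sigma)^{\otimes s}.$$
With $n$ observations from $P'$, the probability that some divergence selects $P_v$ is at most $0.76$ in part (a) and at most $0.03$ in part (b).

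*Step 4: the alternatives are far from the truth.* Let $u\in S\setminus\{v\}$. By (3) there is a set $E$ with $Q_v^\sigma(E)-Q_u^\sigma(E)\ge\delta$. Take any coupling of $X\sim(Q_v^\sigma)^{\otimes s}$ and $X'\sim(Q_u^\sigma)^{\otimes s}$, and count the coordinates of each that fall in $E$.

Apply Hoeffding's inequality to the two counts separately. They differ by at least $s\delta/2$, except with probability $2e^{-s\delta^2/8}\le2e^{-3}<0.1$. When they do, $d_{\rm Ham}(X,X')\ge s\delta/2$. By (5),
$$W_1(P_v,P_u)\ge0.9\cdot1.2>1 .$$

*Step 5: every observation moves by at most $\rho$.* By (3), a batch from $(\pi_S^\sigma)^{\otimes s}$ can be generated from a batch $X\sim(Q_v^\sigma)^{\otimes s}$ by redrawing each coordinate from $F^\sigma$, independently with probability $\epsilon_0$. The number of redrawn coordinates is binomial with mean $2g$. It exceeds $6g$ with probability at most
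$$e^{2g(e-1)-6g}\le e^{-g}\le\frac1{100n}.$$
When this happens, cancel all the redraws. Let $P$ be the law of the image under $\Psi$ of the resulting batch.

By (4), $W_\infty(P,P_v)\le\rho$. Also $\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le0.01$. Under $P$, the bounds of Step 3 therefore become $0.77$ and $0.04$. Together with Step 4, this proves both parts. ∎

**Proof of Theorem 3.2.** Let $q$ be the largest power of $2$ not exceeding $cm$. Since $m\ge C$, we have $q\ge2$. Put
$$B=\lceil8q^2\log100\rceil,\qquad V=\mathbb Z_q^B,\qquad \mathcal X=[B]\times[2^{q-1}],$$
and identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$.

Under $Q_u$, draw $b$ uniformly from $[B]$, and then draw the second coordinate uniformly from $[2^{u_b}]$. Let $\pi$ be uniform on $[B]\times\{1\}$. Choose $v$ uniformly among the vectors with at most $2B/q$ coordinates equal to $q-1$, and put $S=\{v\}\cup(v+\mathcal Z_B)$. Then $\log|S|\le Cm^2$.

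By Markov's inequality, the allowed vectors make up at least half of $V$. Lemma A.3 therefore gives $\omega\le0.04$.

Each $u\in S\setminus\{v\}$ differs from $v$ in at least $B/2$ coordinates, and each of these contributes at least $1/(2B)$ to the total variation. Hence $\mathrm{TV}(Q_u,Q_v)\ge1/4$.

If $v_b<q-1$, the set $\{b\}\times[2^{v_b}]$ lies in one cell, and it has mass $1/B$ under both $\pi$ and $Q_v$. Hence $\mathrm{TV}(\pi_S,Q_v)\le2/q$.

We have $\log|\bar{\mathcal X}|\le C(q+\log n)$. If $c$ is small enough, $\bar{\mathcal X}$ can therefore be placed in $\mathbb B^m$ with pairwise distances in $[1,2]$. Shrink this configuration by the factor $a=\min\{1,\rho\sqrt{q/8}\}$, and apply Lemma A.1. The data law satisfies
$$W_2^2(\pi_S^\sigma,Q_v^\sigma)\le4a^2\cdot\frac2q\le\rho^2 .$$
With probability at least $0.95$, the divergence selects a member other than $Q_v^\sigma$. Every such member is at $W_1$ distance at least $a/4\ge c\min\{1,\rho\sqrt m\}$ from $Q_v^\sigma$. ∎

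### A.4 Proof of the result from section 4

**Proof of Theorem 4.1.** We use two designs. Both depend only on $M$ and $\epsilon$, so we may take $k_0$ to be $50$ times the size of the larger set $\mathcal X$.

*Two members.* Let $N\ge3$ be the least power of $3$ with $2/N^2\le\epsilon$. Then $N\le5/\sqrt\epsilon$. Use the distributions of Lemma A.2, with $v$ uniform on $\mathbb Z_4$ and $S=\{v,v+1\}$. This design has value at most $3/4$. By (∗) and Lemma A.1, there is a Huber contamination under which, with probability at least $0.24$,
$$\sqrt2\,H(P_{\hat\theta},P_{\theta^*})\ge\mathrm{TV}(P_{\hat\theta},P_{\theta^*})\ge\sqrt\epsilon/25 .\tag{6}$$
This proves the theorem whenever $M$ is below an absolute constant.

*Many members.* For larger $M$, choose $L\ge\max\{40,c\log M\}$ such that $1+LC^L\le M$, where $C$ is the constant of Lemma A.4. Take $\mathcal D$, the functions $h_b$ and the triple $(d,i,W)$ from that lemma. Set
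$$V=\mathcal D\times[L],\qquad v=(d,i),\qquad S=\{v\}\cup(W\times[L]).$$

An order on $V$ induces an order on $\mathcal D$, in which each $d'$ is ranked by the first element of $\{d'\}\times[L]$. If $v$ comes first in $S$, then $d$ precedes all of $W$ in the induced order. Thus $\omega\le0.07$.

Let $E_b(d')=\{b\}\times[2^{h_b(d')}]$, and let $\mathcal X$ be the union of all these sets and one extra point $o$. Put $\alpha=\min\{1,\epsilon(L-1)\}$. Define
$$G_{(d',i')}=\frac1{L-1}\sum_{b\ne i'}\mathrm{Uniform}\big(E_b(d')\big),\qquad Q_u=(1-\alpha)\delta_o+\alpha G_u ,$$
and let $\pi$ be the normalization of
$$(1-\alpha)\delta_o+\frac{\alpha}{L-1}\sum_{b=1}^L\delta_{(b,1)} .$$
The total mass of this last measure is $1+\alpha/(L-1)\le1+\epsilon$.

Fix $b\ne i$ and $u=(d',i')\in S$. If $i'=b$, then $Q_u$ vanishes on $E_b(d)$. Otherwise $Q_u$ is constant on $E_b(d)$, because $h_b(d')\ge h_b(d)$. So $E_b(d)$ lies in one cell.

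The sets $E_b(d)$ with $b\neq i$, together with $\{o\}$, cover the support of $Q_v$. On each of them, the $\pi$-mass is at least $1/(1+\epsilon)$ times the $Q_v$-mass. By (∗), $\pi_S$ is an $\epsilon$-Huber contamination of $Q_v$.

Finally, let $u=(d',i')\in S\setminus\{v\}$. At least $L/40$ indices $b\ne i$ satisfy $h_b(d')>h_b(d)$. For each of them,
$$G_v(E_b(d))-G_u(E_b(d))\ge\frac1{2(L-1)} .$$
Hence $\mathrm{TV}(G_v,G_u)\ge1/80$, and so
$$\mathrm{TV}(Q_v,Q_u)\ge\frac{\alpha}{80},\qquad H^2(Q_v,Q_u)=\alpha H^2(G_v,G_u)\ge\frac{\alpha}{2\cdot80^2}.$$

By Lemma A.1, there is a model on which the divergence selects such a member $u$ with probability at least $0.92$. Since $\alpha\ge c\min\{1,\epsilon\log M\}$, the Hellinger bound follows. For the total variation bound, use whichever of this design and (6) gives the larger error. ∎
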